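# Universal Network Alignment for Bidirectional Multiple Unicast Networks with Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—Precoding based network alignment (PBNA) aims to serve multiple unicast sessions through a network whose interior knows nothing about them. Ganesan, Bavirisetti and Rajan used block time varying local encoding kernels (LEKs) to do this for three sessions in networks with delays, subject to feasibility conditions. We consider bidirectional networks, where neighbours are joined by equal capacity in both directions, with arbitrary delays and with memory at the nodes. We show that every such network with $k$ access nodes has a *single* periodic vector linear code over which precoding and decoding alone achieve an $\Omega(1/\log k)$ fraction of the cut-set region of *every* set of unicast sessions. Only the precoders and decoders depend on the sessions. The period of the code is very long. The order $1/\log k$ is optimal among fixed linear codes, even with nonlinear precoding. We also exhibit $h$-hop acyclic networks on which no fixed linear code guarantees more than $1/h+\epsilon$ of the routing rate.

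## I. INTRODUCTION

Network coding achieves the capacity of multicast networks [1], and linear operations suffice [2]. Much of its appeal comes from random linear network coding [3]: the nodes need not know who is sending or receiving, and one code serves whichever multicast session is set up. With several unicast sessions, the same blind mixing produces interference.

Das et al. [4] proposed to keep the blind interior and to remove the interference at the terminals by alignment [5]. For three sessions of unit min-cut, their scheme approaches rate one half under certain algebraic conditions. Meng et al. [6] reduced these conditions to a finite list, and Han et al. [7] gave them a graph-theoretic form. Ganesan et al. [8] (see also [9]) showed that the same list governs networks with delays, when the LEKs change from block to block and the sources precode across blocks. Groupcast sessions were treated in [10] under conditions on the interference pattern.

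These results decide whether alignment works for given sessions, and in some networks it does not. They leave open whether *any* linear interior can be fixed in advance and still serve all sessions well. Random scalar LEKs cannot: on a path with $k$ nodes they lose a factor $k-1$ (Remark 1).

Routing does not settle the question. Routing designed for the sessions comes within $O(\log k)$ of the cut-set bound in bidirectional networks [11], [12]. Räcke's oblivious routing [13] fixes the paths in advance at a logarithmic loss, but the share of a link given to each source-destination pair still follows the traffic. Freezing these shares loses a factor $k-1$ on a star with $k$ leaves. Passive wavelength routing, which does have a fixed interior, needs $\Omega(\sqrt k)$ wavelengths [14].

*Definition 1:* A linear network code chosen without knowledge of the sessions is *$\gamma$-universal* if the following holds. For every set of unicast sessions and every rate tuple $R$ obeying the cut-set bounds, the tuple $\gamma R$ is achievable by precoding at the sources and decoding at the destinations.

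We prove the following results.

- Every bidirectional network with $k$ access nodes, arbitrary delays and memory at the nodes has an $\Omega(1/\log k)$-universal code (Theorem 1). The size of the network, the number of sessions and their min-cuts are unrestricted.
- On a path with $k\ge3$ nodes, no fixed linear code guarantees more than $1/(\ln k-1)$ of the routing rate (Theorem 2). So the best worst-case fraction is $\Theta(1/\log k)$, whether it is measured against routing, capacity or the cut-set bound.
- For every $h\ge2$ and $\epsilon>0$, there is an $h$-hop acyclic network with unit min-cuts on which no fixed linear code guarantees more than $1/h+\epsilon$ of the routing rate (Theorem 3).

Thus a code that ignores the sessions matches, in order, the classical guarantee for routing that is designed for them. For comparison, recent work on undirected networks shows that coding can beat routing [15], and that capacity itself can lie an unbounded factor below the cut-set bound [16].

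The construction draws on three known ideas. These are the pairing of channel states in ergodic alignment [17], the random clustering of [18] with centres restricted to terminals as in [19], and Räcke's duality between lengths and capacities [13]. The new step is a capacity reservation, independent of the traffic, under which the logarithmic cost of clustering and the logarithmic cost of separating distance scales add instead of multiplying.

Section II gives the model. Section III builds a code from a capacity reservation, and Section IV constructs the reservation. Section V proves the two converses, and Section VI concludes.

*Notations:* $\mathbb F$ is a finite field, and entropies are to the base $|\mathbb F|$. For a subspace $U$, the image of a vector $Z$ in the quotient by $U$ is written $Z\bmod U$.

## II. BACKGROUND

A network is a directed multigraph on a set $V$ of $n$ nodes. Each link $e$ carries one symbol of $\mathbb F$ per time slot and has an integer delay $d_e\ge1$. A set of $k\geq2$ nodes are *access nodes*. A *traffic* is a finite list of sessions $(S_i,T_i)$, where $S_i\ne T_i$ are access nodes. Any number of sessions may share a node. The messages $W_i$ are independent and uniform.

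An *interior code* of length $N$ has an $N\times N$ matrix of LEKs $B_{ef}$ for each pair of links with $\mathrm{head}(e)=\mathrm{tail}(f)$. The $(t,t')$ entry of $B_{ef}$ is zero unless $t'+d_e\le t$. The vector $Z_f\in\mathbb F^N$ sent on $f$ satisfies

$$Z_f=X_f+\sum_{e:\ \mathrm{head}(e)=\mathrm{tail}(f)}B_{ef}Z_e, \tag{1}$$

where $X_f$ is the sum of the vectors injected by the sources at $\mathrm{tail}(f)$. By causality, (1) has a unique solution, which is linear in the injections. This holds even when the network has cycles.

In a *precoding scheme*, source $i$ injects functions of $W_i$ on the links leaving $S_i$. Destination $i$ decodes from the list $Y_i$ of vectors on the links entering $T_i$. Sources do not observe any link, so terminals cannot act as relays.

A *fixed code* is an interior code repeated periodically. It *supports* $R$ if precoding schemes over whole numbers of periods approach the rates $R_i$ with vanishing error probability. Linearity of the interior is essential to the problem, since nodes that interpret headers could simply be told the traffic.

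The network is *bidirectional* if, for each pair $g=\{u,w\}$, there are as many links from $u$ to $w$ as from $w$ to $u$. We denote this number by $c(g)$ and call $g$ an *edge* if $c(g)>0$. The delays need not be symmetric. We assume that the graph of edges is connected. Let $\partial A$ be the set of edges with exactly one end in $A$. Every network code, linear or not, obeys the cut-set bounds

$$\sum_{i:\ S_i\in A,\ T_i\notin A}R_i\le c(\partial A)\qquad\text{for all }A\subseteq V. \tag{2}$$

### A. Two Reductions

For achievability we may enlarge the field. Represent each symbol of a degree-$m$ extension by $m$ consecutive symbols of $\mathbb F$. If $t'+d_e\le t$, then $mt'+d_e\le m(t-1)+1$. Hence a code over the extension is a causal $\mathbb F$-linear code with the same rates.

For the converses, suppose that a fixed code supports a common rate $R$ for each of finitely many traffics. Repeat the corresponding schemes independently up to a common length $N$. By Fano's inequality, for every $\epsilon>0$ we obtain one interior code, and one scheme for each traffic, such that for all $i$

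$$H(W_i)\ge(R-\epsilon)N,\qquad I(W_i;Y_i)\ge H(W_i)-\epsilon N. \tag{3}$$

## III. PBNA USING HUBS AND BLOCK TIME VARYING LEKs

In this section and the next, the network is bidirectional. Every node $v$ acts as a *hub* and owns a fixed share of each edge. Symbols are collected at the hub, multiplied by a matrix that changes from block to block, and sent out again.

*Definition 2:* A *reservation* is a family of numbers $y_v(g)\ge0$, indexed by nodes and edges. Its *congestion* is $\max_g\sum_v y_v(g)/c(g)$. It is *valid* if, for every traffic and every $R$ obeying (2), there is a splitting $R_i=\sum_vR_i^v$ into nonnegative parts such that for each $v$ there are

- a flow bringing $R_i^v$ units from every $S_i$ to $v$, and
- a flow taking $R_i^v$ units from $v$ to every $T_i$,

each of which places at most $y_v(g)$ on each edge $g$.

*Proposition 1:* If there is a valid rational reservation of congestion at most an integer $\alpha$, then there is a $\frac1{16\alpha}$-universal code. Its precoders and decoders are linear and make no errors.

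We first describe one block of the code. Choose an integer $M\ge\max_ed_e$ such that all the numbers $m_v(g)=My_v(g)/\alpha$ are integers. A *round* has $2M$ slots, of which only the first $M$ are used. Every symbol therefore arrives before the next round starts.

In each round, each direction of $g$ offers $Mc(g)$ *positions* for symbols. We give $m_v(g)$ of them to hub $v$. Positions of different hubs are never combined.

A *block* consists of a collecting phase and then a distributing phase, each of $2n$ rounds. The positions of hub $v$ are filled as follows.

1. A position leaving a node $u$ carries its injection plus a linear combination of the symbols that entered $u$ in the previous round of the same phase. We call the coefficients the *transport LEKs*.
2. Let $z_v$ list all symbols that enter $v$ in the collecting phase. Node $v$ adds the vector $\Gamma_vz_v$ to the positions leaving $v$ in the distributing phase. We call $\Gamma_v$ the *hub matrix*.

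A *route* is a sequence of positions along a path, in consecutive rounds of one phase. A set $\mathcal A$ of collecting positions is *linked* if disjoint routes lead from its elements to positions entering $v$. A set $\mathcal B$ of distributing positions is *linked* if disjoint routes lead to its elements from positions leaving $v$.

Let $U_{\mathcal A}$ be the transfer matrix from injections at $\mathcal A$ to $z_v$. Let $L_{\mathcal B}$ be the transfer matrix from injections at the distributing positions leaving $v$ to the symbols at $\mathcal B$.

*Lemma 1:* Over a large enough extension field, one choice of transport LEKs gives $U_{\mathcal A}$ full column rank and $L_{\mathcal B}$ full row rank, for all hubs and all linked sets.

*Proof:* We use the argument of [2]. Given a linked set, put LEK $1$ along its routes and $0$ elsewhere. The transfer matrix then contains an identity submatrix of the required size. So the corresponding minor is a nonzero polynomial in the transport LEKs. There are finitely many linked sets, and the product of these minors takes a nonzero value over a large enough field. ∎

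We fix these transport LEKs permanently, over a field with more than two elements. Only $\Gamma=(\Gamma_v)_{v\in V}$ will vary.

Call a vector of nonnegative integers $(b_i^v)_i$ *admissible for $v$* if the two flows of Definition 2 exist and are integral, with amounts $b_i^v$ and capacity $m_v(g)$ in each direction.

*Lemma 2:* Given an admissible vector for each hub, there are hub matrices $\Gamma^*$ and a linear precoding scheme that deliver $n\sum_vb_i^v$ symbols of session $i$ in one block.

*Proof:* Fix $v$. Decompose the flow into $v$ into unit paths, discarding cycles. Each path has fewer than $n$ edges and can be given its own position on each of them. Start every path once in each of the first $n$ rounds. This gives a linked set $\mathcal A$ with $nb_i^v$ positions leaving $S_i$, for each session with $S_i\ne v$. In the same way we get a linked set $\mathcal B$ with $nb_i^v$ positions entering $T_i$, for each session with $T_i\neq v$.

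The sources outside $v$ inject their symbols $x$ at $\mathcal A$, so that $z_v=U_{\mathcal A}x$. By Lemma 1, $U_{\mathcal A}$ has a left inverse $U^+$ and $L_{\mathcal B}$ has a right inverse $L^+$. A destination located at $v$ reads its symbols from $U^+z_v$.

Let $\Pi$ be the zero-one matrix that moves each remaining symbol of $x$ to its own position in $\mathcal B$. Put

$$\Gamma_v^*=L^+\Pi U^+.$$

A source located at $v$ injects $L^+x'$ in the distributing phase, where $x'$ has that source's symbols at their positions in $\mathcal B$ and zeros elsewhere. Every position of $\mathcal B$ now carries exactly its intended symbol. ∎

The matrices $\Gamma^*$ depend on the traffic, so the interior cannot be set to them. Instead, let $\mathcal G$ be the finite vector space of all tuples $\Gamma$. *One period of our code runs through $\mathcal G$ twice, using one tuple per block.* The next lemma adapts the pairing of [17].

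*Lemma 3:* For every $\Gamma^*\in\mathcal G$, the terminals can simulate $|\mathcal G|$ independent blocks with hub matrices $\Gamma^*$ in one period.

*Proof:* Fix a field element $\tau\notin\{0,1\}$. Pair the block $\Gamma$ of the first pass with the block

$$\Gamma'=\Gamma^*+\tau(\Gamma-\Gamma^*)$$

of the second pass. This is a bijection between the passes. The sources inject the same vectors in both blocks of a pair.

For fixed injections, every symbol in a block is an affine function $Z(\Gamma)$ of the hub matrices. Writing $Z(\Gamma)=Z(\Gamma^*)+J$, we get $Z(\Gamma')=Z(\Gamma^*)+\tau J$. So all interference is aligned along $(1,\tau)$, and each destination computes

$$Z(\Gamma^*)=\frac{Z(\Gamma')-\tau Z(\Gamma)}{1-\tau}.\qquad ∎$$

*Proof of Proposition 1:* Let $R$ obey (2), and split it as in Definition 2. For a hub $v$, take two copies of the graph, with capacity $m_v(g)$ in each direction of $g$, and identify their copies of $v$. For each session, add an uncapacitated arc from $T_i$ in the second copy to $S_i$ in the first.

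The two flows, scaled by $M/\alpha$, form a circulation with value $MR_i^v/\alpha$ on the arc of session $i$. The circulations form a bounded polytope, and its vertices are integral because the capacities are. Hence $(MR_i^v/\alpha)_i$ is a convex combination of admissible vectors.

Let the terminals time-share among these vectors from period to period, using Lemmas 2 and 3. A pair of blocks occupies $16nM$ slots and delivers on average $nMR_i/\alpha$ symbols of session $i$. The rate is $R_i/(16\alpha)$. ∎

## IV. FEASIBILITY OF UNIVERSAL PBNA IN BIDIRECTIONAL NETWORKS

It remains to find a valid reservation of congestion $O(\log k)$. We first bound its cost under arbitrary positive edge lengths $\ell(g)$. Let $\operatorname{dist}$ be the shortest-path metric, scaled so that distinct nodes are at distance more than $2$. Put

$$\Lambda=\sum_{g=\{u,w\}}c(g)\operatorname{dist}(u,w)\le\sum_gc(g)\ell(g).$$

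The following lemma is the clustering of [18], [19]. We include its short proof.

*Lemma 4:* There are an integer $L\geq1$ and, for each integer $j\le L$, a family of disjoint node sets, called *level-$j$ clusters*, with these properties.

1. $V$ is the only level-$L$ cluster. For $j<L$, each level-$j$ cluster lies in a level-$(j+1)$ cluster.
2. Distinct access nodes lie in distinct level-$0$ clusters.
3. A node within distance $2^j$ of an access node lies in a level-$j$ cluster.
4. Each level-$j$ cluster lies within distance $2^{j+1}$ of a single access node. In particular, any two of its nodes are within distance $2^{j+2}$.
5. The boundary cost satisfies
$$\Phi:=\sum_{j\le L}2^j\sum_{A\text{ of level }j}c(\partial A)\le4(1+\ln k)\Lambda.$$

*Proof:* Take $2^L$ at least the diameter. Order the access nodes uniformly at random, and independently draw $\beta$ uniformly from $[1,2]$. Let $\phi_j(u)$ be the first access node within distance $\beta2^j$ of $u$, or $\bot$ if there is none. The level-$j$ clusters are the classes of nodes with $\phi_j\neq\bot$ under equality of $(\phi_j,\dots,\phi_L)$. Properties 1–4 are immediate.

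An edge $\{u,w\}$ bounds at most two clusters of a given level. It does so only if $\phi_j(u)\neq\phi_j(w)$ at that level or a higher one. Summing a geometric series gives

$$\Phi\le4\sum_{g=\{u,w\}}c(g)\sum_j2^j\,\mathbf 1[\phi_j(u)\ne\phi_j(w)]. \tag{4}$$

Fix the edge, and list the access nodes as $a_1,\dots,a_k$ by increasing distance from $\{u,w\}$. If $\phi_j(u)\ne\phi_j(w)$, then the first access node in the random order whose ball meets $\{u,w\}$ covers exactly one of the two.

Suppose this node is $a_m$. Then $\beta2^j$ lies in the interval $I_m$ between $\operatorname{dist}(a_m,u)$ and $\operatorname{dist}(a_m,w)$. Also, $a_m$ precedes $a_1,\dots,a_{m-1}$, an event of probability $1/m$ that is independent of $\beta$. Since $\beta2^j$ is uniform on $[2^j,2^{j+1}]$,

$$\sum_j2^j\Pr[\beta2^j\in I_m]\le|I_m|\le\operatorname{dist}(u,w).$$

The inner sum in (4) therefore has expectation at most $\operatorname{dist}(u,w)\sum_{m\le k}1/m$. So some outcome has property 5. ∎

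*Lemma 5:* Let $s=\lceil\log_2k\rceil$ and $\alpha_0=68(1+\ln k)+s+2$. For all positive lengths, there is a valid reservation with

$$\sum_g\ell(g)\sum_vy_v(g)\le\alpha_0\sum_gc(g)\ell(g).$$

*Proof:* The statement is invariant under scaling of the lengths, so Lemma 4 applies. Choose a representative $v(A)\in A$ for every cluster $A$.

*Construction.* Let $A$ be a cluster of level $j$, where $0\le j<L$. Let $C$ be the level-$(j+1)$ cluster containing it. Call the level-$(j-s)$ clusters inside $A$ the *cells* of $A$. Every access node of $A$ lies in a cell. Add the following amounts to the reservation of hub $v(C)$, each along a shortest path.

- (a) For each $g\in\partial A$: the amount $c(g)$, from the end of $g$ in $A$ to $v(C)$.
- (b) For each cell $A'$ and each $g\in\partial A'$: the amount $c(g)$, from the end of $g$ in $A'$ to $v(A')$.
- (c) For each access node in $A$: the amount $c(\partial A)$, from that node to the representative of its cell.
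- (d) For each edge $g$ whose ends lie in $A$ but not in a common cell: the amount $c(g)$, between the ends of $g$.

*Validity.* Let $R$ obey (2). The *level* of a session is the largest $j$ at which its two ends lie in different clusters. Thus $0\le j<L$, and both ends lie in one cluster $C$ of level $j+1$. Assign the whole session to hub $v(C)$.

Fix a level-$j$ cluster $A\subseteq C$. For $D\subseteq A$, let $\sigma(D)$ be the total rate of the level-$j$ sessions with source in $D$. Their destinations lie outside $A$, so (2) gives $\sigma(D)\le c(\partial D)$. Merge $V\setminus A$ into one sink. By the max-flow min-cut theorem, a flow within the capacities $c$ carries the supplies $\sigma$ to this sink.

We move this flow onto the reserved paths.

- The flow on edges inside a cell is dropped. The flow on the other edges inside $A$ uses the paths (d).
- Flow entering or leaving a cell $A'$ is extended to $v(A')$ along the paths (b).
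- The supply of each access node, which is at most $c(\partial A)$, goes to the representative of its cell along the path (c).
- Flow about to leave $A$ goes instead to $v(C)$ along the paths (a).

Flow is conserved at $v(A')$, because the net outflow of $A'$ equals its supply. So the supplies reach $v(C)$ within the amounts reserved for $A$. Summing over the clusters gives the first flow of Definition 2.

For the second flow, let $\sigma(D)$ count the level-$j$ sessions with destination in $D$. Apply (2) to $V\setminus D$, repeat the argument and reverse the resulting flow.

*Cost.* The paths (a) have length at most $2^{j+3}$, so they cost at most $8\Phi$ in total. The paths (b) have length at most $2^{j-s+2}$. Each cluster of level $j-s$ is a cell of just one level-$j$ cluster, so these paths cost at most $4\Phi$. The paths (c) for $A$ cost at most $k2^{j-s+2}c(\partial A)\le2^{j+2}c(\partial A)$, which sums to at most $4\Phi$.

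For (d), fix $g=\{u,w\}$. Let $\delta>0$ be the largest of $\operatorname{dist}(u,w)$ and the distances of $u$ and $w$ from the set of access nodes. If $g$ occurs in (d) at level $j$, then $\delta\le2^{j+2}$ by property 4.

**Case 1:** $\delta>2^{j-s}$. At most $s+2$ levels $j$ satisfy both inequalities. Over all edges, these occurrences cost at most $(s+2)\Lambda$.

**Case 2:** $\delta\le2^{j-s}$. By property 3, both $u$ and $w$ lie in cells, and these cells differ. So $g$ bounds a cluster of level $j-s$, and this occurrence costs at most $2^{j-s}c(g)$. These occurrences cost at most $\Phi$ in total.

The whole cost is at most $17\Phi+(s+2)\Lambda\le\alpha_0\Lambda$. ∎

*Theorem 1:* There is an absolute constant $C_0$ such that every bidirectional network with $k\ge2$ access nodes and arbitrary delays has, over every finite field, a fixed vector linear code that is $\frac1{C_0\log k}$-universal. The precoders and decoders are linear and make no errors.

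*Proof:* Convex combinations of valid reservations are valid. Hence their load vectors $z(g)=\sum_vy_v(g)$ form a nonempty convex set.

Suppose this set misses the open convex set $\{z: z(g)<(\alpha_0+1)c(g)\text{ for all }g\}$. A separating hyperplane then gives a nonzero vector $\ell\ge0$ with

$$\ell\cdot z\ge(\alpha_0+1)\,\ell\cdot c>0$$

for all load vectors $z$. This contradicts Lemma 5 for the lengths $\ell(g)+\epsilon$ when $\epsilon$ is small.

So some valid reservation has congestion less than $\alpha_0+1$. Increase its entries slightly to rational numbers, and apply Proposition 1 with $\alpha=\lceil\alpha_0\rceil+1$. ∎

## V. LIMITS OF TRAFFIC-INDEPENDENT LEKs

Both converses allow any field, any delays, any period, and nonlinear precoders and decoders.

### A. The Logarithm Is Necessary

*Theorem 2:* Consider the bidirectional path on $k\ge3$ access nodes, with one link in each direction of each edge. There are $k-1$ traffics, each routable at rate $1$ per session, with the following property. If a fixed code supports the common rate $R$ for each of them, then $R\le1/(\ln k-1)$.

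*Proof:* Number the nodes $1,\dots,k$ and put $m=k-1$. For $1\le\lambda\le m$, traffic $\lambda$ has the sessions $i=1,\dots,\lfloor m/\lambda\rfloor$, where

$$S_i=(i-1)\lambda+1,\qquad T_i=i\lambda+1.$$

These sessions use disjoint links. Take an interior code of length $N$ and schemes as in (3). Let $Z_j$ be the vector on the link from $j$ to $j+1$.

Suppose that all injections are at nodes up to $j$. Equations (1) for the links with tail beyond $j$ then determine the vectors on those links as linear functions of $Z_j$. In particular, $Z_{j+1}=A_jZ_j$ for a matrix $A_j$ that depends only on the interior code.

We use the interval decomposition of a chain of linear maps [20]. It states that the $m$ spaces have bases in which each $A_j$ sends every basis vector to a basis vector or to zero, with no two having the same nonzero image. The basis vectors thus form chains, called *bars*, each occupying an interval of $\{1,\dots,m\}$. Let $\nu_\lambda$ be the number of bars of length at least $\lambda$. Counting basis vectors gives

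$$\sum_{\lambda=1}^m\nu_\lambda=mN. \tag{5}$$

Fix traffic $\lambda$. Define a vector $x_i\in\mathbb F^{\nu_\lambda}$, indexed by these bars, as follows. If a bar contains the index $S_i$, its entry is the coefficient of that bar in the contribution of source $i$ to $Z_{S_i}$. Otherwise its entry is zero. Put $\Sigma_i=x_1+\dots+x_i$.

The contribution of sources $1,\dots,i$ to $Z_{i\lambda}$ is supported on bars that contain both $S_i$ and $i\lambda$. These bars have length at least $\lambda$, and on them the contribution agrees with $\Sigma_i$. Hence $Y_i$ is a function of $\Sigma_i$ and the later messages. By independence,

$$I(W_i;Y_i)\le I(W_i;\Sigma_i)=H(\Sigma_i)-H(\Sigma_{i-1}).$$

Summing over $i$ gives $\lfloor m/\lambda\rfloor(R-2\epsilon)N\le\nu_\lambda$. Now sum over $\lambda$, and use (5) together with $\sum_\lambda\lfloor m/\lambda\rfloor\ge m(\ln k-1)$. Letting $\epsilon\to0$ completes the proof. ∎

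*Remark 1:* Suppose the nodes are memoryless and all scalar LEKs are nonzero, as is typical of random coding over a large field. Then $\operatorname{rank}A_j\ge N-\max_ed_e$. So $\nu_1=mN-\sum_j\operatorname{rank}A_j\le N+m\max_ed_e$. As $N$ grows, traffic $1$ gives $R\le1/(k-1)$.

### B. Acyclic Networks with $h$ Hops

Fix integers $h,r\ge2$ and put $K=r^{h-1}$. We use the $r$-ary butterfly. It has layers $\mathcal L_1,\dots,\mathcal L_h$ of $K$ links each, indexed by the words in $\{1,\dots,r\}^{h-1}$.

For each $t<h$ and each class of $r$ words that agree outside coordinate $t$, there is a node, called a *switch*. Its inputs are the links of $\mathcal L_t$ in that class, and its outputs are the links of $\mathcal L_{t+1}$ in that class. Each link of $\mathcal L_1$ leaves its own source node, and each link of $\mathcal L_h$ enters its own destination node.

Exactly one path joins each source node to each destination node. The inputs of a switch are reached by disjoint sets of source nodes.

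A *configuration* $\pi$ matches the inputs to the outputs at every switch. It partitions the links into $K$ paths. Their ends form a traffic that is routable at rate $1$ per session.

*Theorem 3:* If a fixed code on this network supports the common rate $R$ for every configuration, then

$$R\le\frac1h+\frac{h-1}{hr}.$$

Take an interior code of length $N$ and schemes as in (3), and let $\pi$ be uniformly random. Under $\pi$, let $W_e$ be the message whose path contains the link $e$. Let $J_e$ be the contribution of all other sources to $Z_e$. For a subspace $U\subseteq\mathbb F^N$, put

$$a_e(U)=\mathbb E_\pi H(Z_e\bmod U),\qquad b_e(U)=\mathbb E_\pi H(J_e\bmod U),$$

$$\mu_e(U)=a_e(U)-b_e(U)=\mathbb E_\pi I(W_e;Z_e\bmod U).$$

For real $\theta$, let $P_e(\theta)$ minimize $a_e(U)+\theta\dim U$, and let $Q_e(\theta)$ minimize $b_e(U)+\theta\dim U$. Ties are broken by a fixed order. These are subspace analogues of the principal partition of a polymatroid [21]. They do not depend on $\pi$.

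*Lemma 6:* Let $e$ be an input and $f$ an output of a switch. If $\theta'<\theta-1/r$, then $B_{ef}P_e(\theta)\subseteq Q_f(\theta')$.

*Proof:* Write $B$, $P$ and $Q$ for $B_{ef}$, $P_e(\theta)$ and $Q_f(\theta')$. Put $P_0=P\cap B^{-1}Q$ and $Q_1=Q+BP$. Then $P/P_0$ and $Q_1/Q$ have the same dimension $\delta$. Minimality gives

$$a_e(P_0)-a_e(P)\ge\theta\delta,\qquad b_f(Q)-b_f(Q_1)\le\theta'\delta.$$

The two left sides are the averages over $\pi$ of

$$\xi_\pi=H(Z_e\bmod P_0\mid Z_e\bmod P)\le\delta,\qquad \zeta_\pi=H(J_f\bmod Q\mid J_f\bmod Q_1)\ge0.$$

If $\pi$ does not match $e$ to $f$, then $J_f=BZ_e+Z'$ with $Z'$ independent of $Z_e$. The pair $(Z',Z_e\bmod P)$ determines $J_f\bmod Q_1$. Conditioning on this pair gives

$$\zeta_\pi\ge H(BZ_e\bmod Q\mid Z_e\bmod P)=\xi_\pi.$$

The links are matched with probability $1/r$. Hence $\theta'\delta\ge\theta\delta-\delta/r$, which forces $\delta=0$. ∎

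*Lemma 7:* The function $\Delta_e(\theta)=\mu_e(Q_e(\theta))-\mu_e(P_e(\theta))$ is nonnegative, and

$$\int_0^1\Delta_e(\theta)\,d\theta\ge\frac{\mu_e(0)^2}N.$$

*Proof:* Drop the subscript $e$, and write $P$ and $Q$ for $P(\theta)$ and $Q(\theta)$. Compare each minimizer with the other and add the two inequalities. This gives $\Delta\ge0$.

Let $\bar a$ be the lower convex envelope on $[0,N]$ of the points $(\dim U,a(U))$, and let $p=-\bar a'$. We have $\bar a(0)=a(0)$ and $\bar a(N)=0$. Since $a(U)\ge\max\{0,a(0)-\dim U\}$, the nonincreasing step function $p$ takes values in $[0,1]$.

By minimality, $a(P)=\bar a(\dim P)$. For all but finitely many $\theta$, the set $\{x:p(x)>\theta\}$ is the interval from $0$ to $\dim P$. Define $\bar b$ and $\tilde p=-\bar b'$ from $b$ in the same way. For all but finitely many $\theta$,

$$\begin{aligned}\Delta(\theta)&\ge\bar a(\dim Q)-\bar a(\dim P)+\bar b(\dim P)-\bar b(\dim Q)\\&=\int_0^N(p-\tilde p)\big(\mathbf 1[p>\theta]-\mathbf 1[\tilde p>\theta]\big)\,dx.\end{aligned}$$

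The integral of the last expression over $\theta\in[0,1]$ is $\int_0^N(p-\tilde p)^2dx$. Since $\int_0^N(p-\tilde p)\,dx=\mu(0)$, the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3:* Suppose $\pi$ matches $e$ to $f$. Then $W_f=W_e$, and $Z_f-B_{ef}Z_e$ is independent of $(W_e,Z_e)$. By data processing,

$$I(W_f;Z_f\bmod Q)\le I(W_e;Z_e\bmod P)\quad\text{whenever }B_{ef}P\subseteq Q. \tag{6}$$

Fix $\eta>1/r$ and put $\theta_t=\theta-(t-1)\eta$. Apply (6) with the subspaces of Lemma 6, sum over the matched pairs, and average over $\pi$. This gives

$$\sum_{f\in\mathcal L_{t+1}}\mu_f(Q_f(\theta_{t+1}))\le\sum_{e\in\mathcal L_t}\mu_e(P_e(\theta_t)).$$

Define $\rho$ by $KN\rho=\mathbb E_\pi\sum_iI(W_i;Y_i)$. By (3), $\rho\ge R-2\epsilon$. Telescoping and using (3) again, we get

$$\sum_{t=1}^h\sum_{e\in\mathcal L_t}\Delta_e(\theta_t)\le\sum_{e\in\mathcal L_1}\mu_e(Q_e(\theta))\le\mathbb E_\pi\sum_iH(W_i)\le KN(\rho+\epsilon).$$

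Integrate over $0\le\theta\le1+(h-1)\eta$. Each $\theta_t$ then covers $[0,1]$, so Lemma 7 gives

$$\sum_{t=1}^h\sum_{e\in\mathcal L_t}\frac{\mu_e(0)^2}N\le\big(1+(h-1)\eta\big)KN(\rho+\epsilon).$$

By (6) with $P=Q=0$, every layer has $\sum_{e\in\mathcal L_t}\mu_e(0)\ge KN\rho$. By the Cauchy–Schwarz inequality, the left side is at least $hKN\rho^2$. Therefore

$$h\rho^2\le\big(1+(h-1)\eta\big)(\rho+\epsilon).$$

Let $\epsilon\to0$ and $\eta\to1/r$. ∎

For $h=2$ the network is a single hub, and the bound tends to $1/2$ as $r$ grows. So no fixed linear hub can avoid the factor two lost in Lemma 3. For $h\ge3$ and large $r$, rate one half cannot be guaranteed by any LEKs that are chosen without knowledge of the traffic.

## VI. CONCLUSION

In a bidirectional network with delays, one vector linear code with block time varying LEKs serves every multiple unicast traffic within a factor $O(\log k)$ of capacity. All adaptation to the traffic takes place at the terminals, and no feasibility condition has to be checked. The logarithmic factor cannot be avoided by any fixed linear code.

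The scheme has two costs. The nodes need memory, unlike those in [8]. The period, and hence the decoding delay, is exponential in the number of entries of the hub matrices. We do not know whether a polylogarithmic guarantee is possible with memoryless nodes or with a polynomial period. We also do not know whether every acyclic network has a fixed linear code within a polylogarithmic factor of routing. Theorem 3 does not rule this out, because its networks have exponential size in $h$.
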